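\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ERM}{\mathtt{ERM}^{(\pi,\vec v)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}

\title{A Short Proof of the Limit Formula for the Bayesian\\
Approximation Ratio of Extended Ranking Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Auricchio, Zhang, and Zhang on the $m$-Capacitated Facility Location Problem on the line with i.i.d.\ agents. For a feasible Extended Ranking Mechanism with percentiles in $(0,1)$, the theorem identifies the limit of the Bayesian approximation ratio as a quotient of two Wasserstein distances. We assume that the support of the agents' distribution is a non-degenerate interval, with a finite $p$-th moment for the $l_p$ cost ($p=1$ is the Social Cost) and bounded support for the Maximum Cost. One argument handles both the mechanism and the optimum: Fatou's lemma bounds the cost from below, and rounding on a grid bounds it from above. The proof needs no integrality theorem for transport plans, no convergence theorem for empirical measures in Wasserstein distance, and no Bahadur representation. It also dispenses with the original assumptions of a smooth density and of divisibility of the number of agents.
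\end{abstract}

\section{Introduction}

Mechanism Design studies how to reach a collective decision from information held by self-interested agents. A mechanism is \emph{truthful} if no agent profits from lying. This requirement usually rules out the optimal decision, and the loss is measured by an approximation ratio.

A standard test case is the placement of $m$ facilities among $n$ agents on a line \cite{PT}. In the $m$-Capacitated Facility Location Problem ($m$-CFLP), each facility serves a limited number of agents, and the known worst-case guarantees for the Social Cost deteriorate as $n$ grows \cite{Aziz}. Auricchio, Zhang, and Zhang \cite{AZZ} showed that the picture improves when the agents are drawn independently from a regular distribution $\mu$. They introduced the Extended Ranking Mechanisms (ERMs), which build the facilities at prescribed percentiles of the reports. Their main result concerns feasible ERMs with percentiles in $(0,1)$. It says that the expected cost of the mechanism, divided by the expected optimal cost, tends to $W_p(\mu,\nu_{\vec v})/W_p(\mu,\nu_m)$. Here $\nu_m$ is a best approximation of $\mu$ by $m$ atoms whose masses respect the capacities, and $\nu_{\vec v}$ is a best one whose atoms lie at the prescribed quantiles of $\mu$.

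\subsection{Our Contribution and Structure of the Paper}

We give a simpler proof of this result, for the Social Cost \cite[Theorem 3]{AZZ} as well as for the $l_p$ and Maximum Costs \cite[Theorem 4]{AZZ}. It rests on two observations.

First, a feasible ERM sends every agent to a nearest facility, so its assignment is optimal for the positions it has chosen. The numerator and the denominator thus come from the same minimization problem, with the positions prescribed in one case and free in the other. We treat them together.

Second, the capacity $\lfloor q_j(n-1)\rfloor+1$ used in \cite{AZZ} is the largest number of points of the grid $\{0,\frac1{n-1},\dots,1\}$ that fit in an interval of length $q_j$. A solution of the limit problem therefore yields a valid assignment of $n$ agents, and no exact equivalence between the discrete problem and a transport problem is needed.

The following table shows what becomes of each ingredient of the original proof.

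\begin{center}
\small
\begin{tabular}{p{0.52\textwidth}p{0.39\textwidth}}
\toprule
Proof in \cite{AZZ} & This paper\\
\midrule
Exact reduction to a transport problem, through a structure theorem for optimal plans & Counting grid points in an interval\\[2pt]
The theorem $\E[W_p(\mu_n,\mu)]\to0$ from \cite{BL} & Strong law and dominated convergence\\[2pt]
A second argument for the mechanism, with an explicit minimizer and two auxiliary measures & Not needed\\[2pt]
Bahadur's representation and the expectation of its remainder & Two counting arguments (Lemmas \ref{lem:bound}, \ref{lem:order})\\[2pt]
A separate argument for the existence of $\nu_m$ & A by-product of the two bounds\\
\bottomrule
\end{tabular}
\end{center}

The statement we obtain is slightly stronger than the original: $\mu$ need not have a density, and the numbers $q_jn$ need not be integers. Sections \ref{sec:prelim} and \ref{sec:erm} describe the model and the mechanisms. Section \ref{sec:analysis} contains the proof.

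\subsection{Related Work}

The strategic model of the $m$-CFLP and the Ranking Mechanisms are due to Aziz et al.\ \cite{Aziz}. The ERMs, their link with Optimal Transport, and the limit formula are due to \cite{AZZ}; we know of no other proof of the formula. Auricchio and Zhang \cite{AZ} treat the uncapacitated problem by the same method and also study the speed of convergence. They add a uniform integrability argument to control Bahadur's remainder in expectation.

The general techniques we use are classical. Pairing a semicontinuity bound with an explicit approximating sequence is the scheme of $\Gamma$-convergence \cite{Braides}. Without capacities, the convergence of the optimal cost belongs to the consistency theory of $k$-means, developed by Pollard \cite{Pollard} and, through almost surely convergent representations of the empirical measures, by Cuesta and Matr\'an \cite{CM}. Our use of quantile functions is a one-dimensional instance of the latter device. Jaffe \cite{Jaffe} derives consistency from deterministic continuity statements and lets the admissible centres depend on the data, much as we do, but without capacities. Xu and Berger \cite{XB} study finitely supported approximations of a measure as step-function approximations of its quantile function. Lastly, our rounding is a deterministic form of systematic sampling \cite{Madow}.

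\section{Preliminaries}\label{sec:prelim}

This section recalls the model of \cite{AZZ} and the textbook facts that we use.

\paragraph{The $m$-Capacitated Facility Location Problem.}
There are $n\ge2$ agents, numbered so that their positions satisfy $x_1\le\dots\le x_n$. Given a percentage capacity vector $\vec q\in(0,1)^m$, facility $j\in[m]$ has capacity
\[
c_j=\lfloor q_j(n-1)\rfloor+1,
\]
which equals $q_jn$ whenever $q_jn$ is an integer. An \emph{outcome} consists of positions $\vec y\in\R^m$, in any order, and an assignment $a:[n]\to[m]$ that sends at most $c_j$ agents to facility $j$. For $1\le p<\infty$, its $l_p$ cost is
\[
\Big(\frac1n\sum_{i\in[n]}|x_i-y_{a(i)}|^p\Big)^{1/p}.
\]
The Social Cost is the case $p=1$. The Maximum Cost $\max_i|x_i-y_{a(i)}|$ is the case $p=\infty$. We write $C_{opt}(\vec x)$ for the least cost of an outcome. It is attained whenever outcomes exist, since the positions can be confined to $[x_1,x_n]$.

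\paragraph{Bayesian Mechanism Design.}
Let $X_1,X_2,\dots$ be independent with law $\mu$. The instance with $n$ agents is $\vec X_n=(X_1,\dots,X_n)$. We denote its sorted entries by $x_1\le\dots\le x_n$, leaving the dependence on $n$ implicit. The \emph{Bayesian approximation ratio} of a mechanism is its expected cost on $\vec X_n$ divided by $\E[C_{opt}(\vec X_n)]$.

\paragraph{Basic Notions on Optimal Transport and Integration.}
The Wasserstein distance $W_p(\alpha,\beta)$ is the least $L^p$ norm of $A-B$ over all couplings, that is, pairs of random variables $A\sim\alpha$ and $B\sim\beta$. Let $F_\alpha$ be the distribution function of $\alpha$. The quantile function $Q_\alpha(t)=\inf\{s:F_\alpha(s)\ge t\}$ has law $\alpha$ when $t$ is uniform on $(0,1)$. Let $\|\cdot\|_p$ be the norm of $L^p(0,1)$. Our only fact from Optimal Transport is that the monotone coupling is optimal on the line \cite[Chapter 2]{San}: if $Q_\alpha,Q_\beta\in L^p(0,1)$, then
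\begin{equation}\label{eq:quantile}
W_p(\alpha,\beta)=\|Q_\alpha-Q_\beta\|_p .
\end{equation}
The case $p=\infty$ follows from the others by letting $p\to\infty$.

We abbreviate $Q=Q_\mu$. The empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$ has quantile function $Q_n(t)=x_{\lceil nt\rceil}$. The quantile function of
\[
\nu_{\vec y,\vec\lambda}:=\sum_{j\in[m]}\lambda_j\delta_{y_j}
\]
is a step function. It equals $y_j$ on an interval of length $\lambda_j$, and these intervals are laid from left to right in the order of the $y_j$.

We use dominated convergence in Pratt's form \cite{Pratt}: if $f_n\to f$ and $H_n\to H$ almost everywhere, $|f_n|\le H_n$, and $\int H_n\to\int H<\infty$, then $\int f_n\to\int f$. This is Fatou's lemma applied to $H_n\pm f_n$.

\paragraph{Basic Assumption.}
Throughout, \emph{the support of $\mu$ is an interval, possibly unbounded, with more than one point}. This is implied by the assumptions of \cite{AZZ}. A jump of $Q$ would leave a gap in the support, so $Q$ is continuous on $(0,1)$.

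\section{The Extended Ranking Mechanisms}\label{sec:erm}

\begin{mechanism}[\cite{AZZ}]
Let $\pi$ be a permutation of $[m]$ and let $v_1\le\dots\le v_m$ lie in $[0,1]$. The mechanism $\ERM$ builds facility $\pi(j)$ at $x_{r_j}$, where $r_j=\lfloor v_j(n-1)\rfloor+1$, and sends each agent to a nearest facility. It is \emph{feasible} if, on every instance, ties can be broken so that no capacity is exceeded; they are then broken in this way.
\end{mechanism}

We impose no order on the entries of $\vec q$, so we relabel the facilities to make $\pi$ the identity. We denote the cost of the mechanism by $C_{\vec v}(\vec x)$. Like $C_{opt}$, it is a continuous function of the reports. The following crude bound is all we need to pass to expectations.

\begin{lemma}\label{lem:bound}
Let $p\in[1,\infty]$ and let $\ERM$ be feasible, with $\vec v\in(0,1)^m$. There is a constant $K$ such that $C_{opt}(\vec x)\le C_{\vec v}(\vec x)\le K\|Q_n\|_p$ for every $n$ and every $\vec x$.
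\end{lemma}

\begin{proof}
Let $r=r_1$. Since $r/n\to v_1\in(0,1)$, there is $\kappa>0$ with $\min\{r,n+1-r\}\ge\kappa n$ for all $n$. We have $|x_i|\ge|x_r|$ either for all $i\le r$ or for all $i\ge r$, so $\kappa|x_r|\le\|Q_n\|_1\le\|Q_n\|_p$. Agent $i$ pays at most $|x_i-x_r|$, hence $C_{\vec v}(\vec x)\le\|Q_n\|_p+|x_r|\le(1+1/\kappa)\|Q_n\|_p$.
\end{proof}

\section{The Bayesian Analysis of the ERMs}\label{sec:analysis}

In this section, we prove the limit formula, first for finite $p$ and then for the Maximum Cost. Set
\[
\Lambda=\Big\{\vec\lambda\in\R^m:\ 0\le\lambda_j\le q_j,\ \sum_{j\in[m]}\lambda_j=1\Big\},
\qquad
\vec w=\big(Q(v_1),\dots,Q(v_m)\big).
\]
The two limit problems are
\begin{equation}\label{eq:problems}
\min_{\vec y\in\R^m,\ \vec\lambda\in\Lambda}W_p(\mu,\nu_{\vec y,\vec\lambda})
\qquad\text{and}\qquad
\min_{\vec\lambda\in\Lambda}W_p(\mu,\nu_{\vec w,\vec\lambda}).
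\end{equation}
In \cite{AZZ}, the first problem is written with sorted positions and a minimum over the permutations of the capacities, which describes the same set of measures.

\subsection{The Social Cost and the $l_p$ Costs}

We start with the classical convergence of sample quantiles.

\begin{lemma}\label{lem:order}
With probability one, $x_{k_n}\to Q(t)$ for all $t\in(0,1)$ and all ranks $k_n\in[n]$ such that $k_n/n\to t$.
\end{lemma}

\begin{proof}
By the strong law, almost surely $F_{\mu_n}(s)\to F_\mu(s)$ for all rational $s$. Take rationals $s<Q(t)<s'$. Then $F_\mu(s)<t$. By continuity, $Q(t')<s'$ for some $t'>t$, so $F_\mu(s')>t$. For large $n$ we thus have $F_{\mu_n}(s)<k_n/n<F_{\mu_n}(s')$, which gives $s<x_{k_n}\le s'$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$. Assume that the support of $\mu$ is a non-degenerate interval and that $\int|x|^p\,d\mu<\infty$. Let $\ERM$ be feasible for $\vec q$, with $\vec v\in(0,1)^m$. Then the two problems in \eqref{eq:problems} have solutions $\nu_m$ and $\nu_{\vec v}$, respectively, $W_p(\mu,\nu_m)$ is positive, and
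\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\frac{\E[C_{\vec v}(\vec X_n)]}{\E[C_{opt}(\vec X_n)]}
=\frac{W_p(\mu,\nu_{\vec v})}{W_p(\mu,\nu_m)}.
\end{equation}
\end{theorem}

\begin{proof}
We treat two cases at once. Either we select an optimal outcome on each $\vec X_n$ and set $Y=\R^m$, or we select the outcome of the mechanism and set $Y=\{\vec w\}$. Let $C_n$ be the cost of the selected outcome, $\vec y^{\,n}$ its positions, and $\lambda^n_j$ the fraction of agents that it sends to facility $j$. We show that $\E[C_n]$ converges to
\[
V=\inf\big\{W_p(\mu,\nu_{\vec y,\vec\lambda}):\ (\vec y,\vec\lambda)\in Y\times\Lambda\big\}.
\]
By Lemma \ref{lem:order} and the strong law, almost surely
\begin{equation}\label{eq:sample}
Q_n\to Q\ \text{ pointwise},\qquad
(x_{r_1},\dots,x_{r_m})\to\vec w,\qquad
\|Q_n\|_p^p=\frac1n\sum_{i\in[n]}|X_i|^p\to\|Q\|_p^p .
\end{equation}
For a fixed sample with these properties, we bound $C_n$ (i) from below and (ii) from above. We then (iii) take expectations.

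\medskip\noindent\textbf{The lower bound.}
Let $L=\liminf C_n$, which is finite by Lemma \ref{lem:bound}. Pass to a subsequence along which $C_n\to L$, a single permutation sorts every $\vec y^{\,n}$, and
\[
\vec\lambda^n\to\vec\lambda,\qquad \vec y^{\,n}\to\vec y\in[-\infty,\infty]^m .
\]
Since $\lambda_j^n\le c_j/n\to q_j$, we have $\vec\lambda\in\Lambda$. Let $g_n$ be the quantile function of $\nu_{\vec y^{\,n},\vec\lambda^n}$. The assignment couples this measure with $\mu_n$, so $\|Q_n-g_n\|_p\le C_n$ by \eqref{eq:quantile}. The endpoints and the heights of the steps of $g_n$ converge. Hence, outside a finite set, $g_n$ tends to a step function $g$ that equals $y_j$ on an interval of length $\lambda_j$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\|Q-g\|_p\le L .
\end{equation}
In particular, $y_j$ can be infinite only if $\lambda_j=0$, in which case we reset it to $0$. Now $\vec y\in Y$, because for the mechanism $\vec y=\vec w$ by \eqref{eq:sample}. As $(Q,g)$ is a coupling of $\mu$ and $\nu_{\vec y,\vec\lambda}$, we obtain
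\begin{equation}\label{eq:lower}
W_p(\mu,\nu_{\vec y,\vec\lambda})\le\liminf C_n
\qquad\text{for \emph{some} }(\vec y,\vec\lambda)\in Y\times\Lambda .
\end{equation}

\medskip\noindent\textbf{The upper bound.}
Return to the full sequence, take any $(\vec y,\vec\lambda)\in Y\times\Lambda$, and let $g$ be the quantile function of $\nu_{\vec y,\vec\lambda}$. Partition $[0,1]$ into intervals $I_j$ of length $\lambda_j$, empty if $\lambda_j=0$, such that $g=y_j$ in the interior of $I_j$. Define an assignment by
\[
a(i)=j\quad\Longleftrightarrow\quad\frac{i-1}{n-1}\in I_j .
\]
If facility $j$ receives $k$ agents, then $\frac{k-1}{n-1}\le\lambda_j\le q_j$, so $k\le c_j$. Build the facilities at $\vec z^{\,n}$, where $\vec z^{\,n}=\vec y$ in the case of the optimum and $\vec z^{\,n}=\vec y^{\,n}$ in the case of the mechanism. In both cases $\vec z^{\,n}\to\vec y$. The resulting outcome costs at least $C_n$: in the first case by optimality, and in the second because the mechanism sends every agent to a nearest facility. Therefore
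\begin{equation}\label{eq:competitor}
C_n\le\|Q_n-h_n\|_p,\qquad\text{where }h_n(t)=z^n_{a(\lceil nt\rceil)} .
\end{equation}
If $t$ is interior to $I_j$, then $a(\lceil nt\rceil)=j$ for large $n$. Thus $h_n\to g$ almost everywhere. Moreover $|Q_n-h_n|^p\le2^p(|Q_n|^p+R^p)$, where $R=\sup_{n,j}|z_j^n|<\infty$. By \eqref{eq:sample} and dominated convergence, $\|Q_n-h_n\|_p\to\|Q-g\|_p$. In view of \eqref{eq:quantile},
\begin{equation}\label{eq:upper}
\limsup C_n\le W_p(\mu,\nu_{\vec y,\vec\lambda})
\qquad\text{for \emph{every} }(\vec y,\vec\lambda)\in Y\times\Lambda .
\end{equation}

\medskip\noindent\textbf{The limit of the ratio.}
Together, \eqref{eq:lower} and \eqref{eq:upper} show that the infimum $V$ is attained and that $C_n\to V$ almost surely. By Lemma \ref{lem:bound}, $C_n\le K(1+\|Q_n\|_p^p)$. This bound converges almost surely to $K(1+\|Q\|_p^p)$, which is also its expectation for every $n$. Dominated convergence gives $\E[C_n]\to V$. Finally, $V>0$, since $V$ is attained and $\mu$ is not finitely supported. Dividing the two limits proves \eqref{eq:limit}.
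\end{proof}

\subsection{Extending to the Maximum Cost}

For the Maximum Cost, only the passage from \eqref{eq:competitor} to \eqref{eq:upper} needs a different argument.

\begin{theorem}\label{thm:max}
Assume that the support of $\mu$ is a non-degenerate compact interval, and let $\ERM$ be feasible for $\vec q$, with $\vec v\in(0,1)^m$. Then the conclusions of Theorem \ref{thm:main} hold for $p=\infty$.
\end{theorem}

\begin{proof}
The function $Q$ extends continuously to $[0,1]$, and the support of $\mu$ is $[Q(0),Q(1)]$. Almost surely, the sample lies in the support and satisfies Lemma \ref{lem:order}; fix such a sample. The lemma now holds for $t=0$ too: for each $\varepsilon\in(0,1)$ we eventually have $Q(0)\le x_{k_n}\le Q_n(\varepsilon)$, and $Q_n(\varepsilon)\to Q(\varepsilon)$, which is arbitrarily close to $Q(0)$. The case $t=1$ is symmetric.

By Lemma \ref{lem:bound}, $C_n\le K\|Q\|_\infty$. The bound $|Q_n-g_n|\le C_n$ holds almost everywhere and passes to the limit, which gives \eqref{eq:fatou} and hence \eqref{eq:lower}.

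To prove \eqref{eq:upper}, let $i_n$ be an agent who pays the most in the outcome built for \eqref{eq:competitor}. Pass to a subsequence along which $C_n$ tends to its upper limit, $a(i_n)=j$ is constant, and $i_n/n\to t$. Then
\[
C_n\le|x_{i_n}-z_j^n|\longrightarrow|Q(t)-y_j|\le\|Q-g\|_\infty=W_\infty(\mu,\nu_{\vec y,\vec\lambda}).
\]
The last inequality holds because $I_j$ has positive length, $t$ lies in its closure, and $Q$ is continuous. We conclude as before, with the constant $K\|Q\|_\infty$ as the dominating function.
\end{proof}

\subsection{The Innerpoint Mechanism}

The proofs use only two properties of the mechanism: its ranks satisfy $r_j/n\to v_j\in(0,1)$, and it sends every agent to a nearest facility within the capacities. They also remain valid when $n$ ranges over any infinite set. They therefore apply directly to the Innerpoint Mechanism of \cite{Aziz}, for which $n=2k$, $\vec q=(\frac12,\frac12)$, and $(r_1,r_2)=(k,k+1)$. Under the assumptions on $\mu$ of Theorem \ref{thm:main} or \ref{thm:max}, its Bayesian approximation ratio tends to $W_p(\mu,\delta_{Q(1/2)})/W_p(\mu,\nu_m)$. In \cite[Section 4.3]{AZZ}, this limit is obtained through a further comparison with auxiliary mechanisms.

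\section{Conclusion and Future Works}

We derived the limit formula of \cite{AZZ} from one pair of bounds, which serves for both the mechanism and the optimum and also shows that the limit problems have solutions. The argument is qualitative and gives no rate of convergence. It would be interesting to know whether the grid assignment leads to sharp rates when $\mu$ is more regular, and what should replace it in higher dimensions.

\end{document}
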